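# A short proof that minimal optimal discretizations of a histogram keep to its cut points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A histogram density can be coarsened by averaging it over a prescribed, smaller number of intervals. Marella, Mezzini and Vicard (2015) showed that, if the new cut points minimize the Kullback-Leibler divergence and none of them is redundant, then they are all cut points of the original histogram. We give a short, self-contained proof. A misplaced cut point is shifted once to the left and once to the right, with the heights held fixed. The two resulting functions have total masses $1+a$ and $1-a$ with $a\neq0$, and the theorem reduces to $(1+a)(1-a)<1$. The proof needs no derivatives, no division into cases and no study of equality in a convexity inequality. Empty intervals are allowed.

**JEL Classification:** C100, C180.

**Keywords:** Discretization, histogram, Kullback-Leibler divergence, Gibbs' inequality.

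## 1 Introduction

Many methods for Bayesian networks require variables with finitely many states, so the range of a continuous variable must first be cut into intervals. Marella, Mezzini and Vicard (2015) do this for a variable $Y$ with a discrete parent $X$. For each state of $X$ they build a fine histogram of $Y$, and then seek the coarser histogram closest to it in Kullback-Leibler (KL) divergence. Their main theorem makes this search finite: an optimal sequence of cut points with no redundant element uses only cut points of the fine histogram.

Their proof writes the entropy as a function of one cut point and differentiates it twice to establish concavity. It distinguishes three cases according to the positions of the neighbouring cut points, and writes out two of them.

Related results are known in supervised learning. Fayyad and Irani (1992) showed that entropy-optimal binary splits occur at class boundaries, and Elomaa and Rousu (1999) treated multiway splits. The closest argument to ours that we know is due to Elomaa and Rousu (2002). They deduce from Jensen's inequality that, for a convex evaluation function, it suffices to cut at the borders of segments with constant class distribution. In the present problem, Jensen's inequality likewise gives concavity without differentiation. Concavity alone, however, only shows that *some* optimum uses the original cut points. To reach *every* optimum without redundant points by this route, one must also examine when equality holds. For histograms chosen by minimum description length, Yang et al. (2020) and Zelaya Mendizábal et al. (2023) obtain analogous restrictions on the cut points.

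In this paper we avoid studying the entropy as a function of the cut point. We move the cut point while keeping the heights fixed, a device familiar from the quantization method of Lloyd (1982) and its extensions to other losses by Chou (1991) and Banerjee et al. (2005). What we add is the observation that two opposite moves cancel exactly, except in their normalizing constants, and that these constants supply the strict inequality. The only other ingredient is the non-strict form of Gibbs' inequality, whose one-line proof is included.

Section 2 states and proves the theorem and draws two consequences. Section 3 gives an example in which the key inequality is an equality. Section 4 concludes.

## 2 Discretization problem and a short proof

The procedure of Marella et al. (2015) has three steps.

**Step 1** Build a fine histogram of $Y$ for each state of $X$.

**Step 2** Coarsen each histogram with the least possible KL divergence.

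**Step 3** Choose one sequence of cut points for all the states.

The theorem concerns Step 2, so the state of $X$ is fixed and omitted from the notation until Section 2.3. Logarithms are natural, and $0\log 0=0$.

### 2.1 Step 1

The first step provides a sequence $\delta=(d_0<d_1<\dots<d_k)$ and a probability density $f$ on $[d_0,d_k)$ that is constant on each $[d_{i-1},d_i)$. Nothing else is assumed about $f$, which may vanish on some of these intervals. Integrals are over $[d_0,d_k)$ unless otherwise indicated.

### 2.2 Step 2

A *discretization sequence* with $h$ intervals is a sequence $\beta=(d_0=b_0<b_1<\dots<b_h=d_k)$. Let $f_\beta$ be the density whose value on each interval $[b_{i-1},b_i)$ is the average of $f$ there. It is positive wherever $f$ is. Since $f$ and $f_\beta$ give the same mass to each interval of $\beta$, the entropy of $f_\beta$ is

$$
H(\beta)=-\int f_\beta\log f_\beta=-\int f\log f_\beta . \tag{1}
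$$

Hence $KL(f\|f_\beta)=\int f\log f+H(\beta)$, and minimizing the divergence is the same as minimizing $H$. The sequence $\beta$ is called *minimal* if $H(\gamma)>H(\beta)$ for every discretization sequence $\gamma\subsetneq\beta$. (The entropy has its usual sign, as in equation (10) of Marella et al. (2015); the minus sign is missing from their equation (9).)

We use Gibbs' inequality (Cover and Thomas (2006)) in the following form. If $u\ge0$ is constant on the intervals of a discretization sequence $\gamma$ and positive wherever $f$ is, then

$$
H(\gamma)\le-\int f\log u+\log\int u . \tag{2}
$$

To see this, put $M=\int u$ and note that $\int f\log u=\int f_\gamma\log u$, as in (1). By $\log x\le x-1$, the left side of (2) minus the right side is

$$
\int_{\{f_\gamma>0\}} f_\gamma\log\frac{u}{Mf_\gamma}\le\int_{\{f_\gamma>0\}}\Big(\frac uM-f_\gamma\Big)\le0 .
$$

**Theorem 1** (Marella et al. (2015)). *Let $1\le h<k$. If $\beta$ is minimal and minimizes $KL(f\|f_\beta)$ among the discretization sequences with $h$ intervals, then $\beta$ is a proper subset of $\delta$.*

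*Proof.* Suppose that $b\in\beta\setminus\delta$. Take $\varepsilon>0$ smaller than the distance from $b$ to every other point of $\beta\cup\delta$. On the window $W=[b-\varepsilon,b+\varepsilon)$ the density $f$ has a constant value $v$, while $f_\beta$ has a value $p$ on the left half and a value $q$ on the right half. By minimality $p\ne q$, since otherwise deleting $b$ would not change $f_\beta$.

Let $\beta_\pm$ be $\beta$ with $b$ replaced by $b\pm\varepsilon$. Let $u_+$ and $u_-$ agree with $f_\beta$ outside $W$, and set $u_+=p$ and $u_-=q$ on all of $W$. Then $u_\pm$ is constant on the intervals of $\beta_\pm$. It is positive wherever $f$ is, because $v>0$ implies $p,q>0$. Moreover,

$$
\int u_\pm=1\pm\varepsilon(p-q),\qquad \int f\log u_++\int f\log u_-=2\int f\log f_\beta ,
$$

where the second identity holds because $W$ contributes $2\varepsilon(v\log p+v\log q)$ to each side. Adding the inequalities (2) for $(\beta_+,u_+)$ and $(\beta_-,u_-)$, and using (1), we get

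$$
H(\beta_+)+H(\beta_-)\le2H(\beta)+\log\big(1-\varepsilon^2(p-q)^2\big). \tag{3}
$$

The last term is negative, so one of $\beta_+,\beta_-$ has smaller entropy than $\beta$. Both have $h$ intervals, which contradicts optimality. Thus $\beta\subseteq\delta$, and the inclusion is proper since $h<k$. □

*Remark.* Since $\varepsilon$ can be arbitrarily small, the proof applies to every minimal sequence that is a *local* minimizer. It also applies if $\beta$ is only assumed optimal among the *minimal* sequences with $h$ intervals. Indeed, minimality consists of finitely many strict inequalities between continuous functions of the cut points, so $\beta_\pm$ are minimal for small $\varepsilon$.

Marella et al. (2015) conclude from the theorem that the problem is polynomially solvable for fixed $h$. This conclusion also requires that an optimum exist and that non-minimal optima cause no difficulty, so we include these details.

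**Corollary 2.** *Let $1\le h<k$. The divergence $KL(f\|f_\beta)$ has a minimum over the discretization sequences with $h$ intervals, and a subset of $\delta$ attains it. It therefore suffices to compare $\binom{k-1}{h-1}$ sequences, a number polynomial in $k$ for fixed $h$.*

*Proof.* An interval of length $\ell$ on which $f$ has average $p$ contributes $-\ell p\log p$ to $H$. Since $0\le p\le\max f$, this tends to $0$ uniformly as $\ell\to0$. So $H$ extends continuously to the compact set $d_0=b_0\le\dots\le b_h=d_k$, and has a minimum over the sequences with at most $h$ intervals.

Let $\beta$ be a minimizer with the fewest points. It is minimal, and it is optimal for its own number of intervals, so $\beta\subset\delta$ by Theorem 1. Add points of $\delta$, if necessary, to obtain a sequence $\gamma$ with exactly $h$ intervals. Then (2) with $u=f_\beta$ gives $H(\gamma)\le H(\beta)$. □

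### 2.3 Step 3

The same proof covers a sequence shared by all the states of $X$. Let these states be $t=1,\dots,T$, with probabilities $\pi_t>0$ and histograms $f^t$ based on sequences $\delta^t$. Put $\delta=\bigcup_t\delta^t$, and extend each $f^t$ by zero to the range of $\delta$. Write $H_t$ for the entropy (1) computed from $f^t$. The joint divergence $\sum_t\pi_tKL(f^t\|f^t_\beta)$ differs by a constant from $\bar H(\beta)=\sum_t\pi_tH_t(\beta)$.

**Corollary 3.** *If $\beta$ is minimal with respect to $\bar H$ and minimizes $\bar H$ among the discretization sequences with the same number of intervals, then $\beta\subseteq\bigcup_t\delta^t$.*

*Proof.* Suppose that $b\in\beta\setminus\delta$, and choose $\varepsilon$ and $\beta_\pm$ as before. Let $p_t$ and $q_t$ be the values of $f^t_\beta$ on the two sides of $b$. The derivation of (3) used neither optimality nor $p\neq q$, so (3) holds for each $t$. Averaging over $t$ gives

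$$
\bar H(\beta_+)+\bar H(\beta_-)\le2\bar H(\beta)+\sum_t\pi_t\log\big(1-\varepsilon^2(p_t-q_t)^2\big).
$$

By minimality $p_t\ne q_t$ for some $t$. The sum is therefore negative, which contradicts optimality. □

The candidates in Corollary 3 are the points of the initial sequences. The corollary makes no claim about the smaller union of the Step 2 sequences, which is the set searched by Marella et al. (2015).

## 3 A Worked Example

Let $\delta=(0,1,3,4)$, with $f=1$ on $[0,1)$ and $f=0$ on $[1,4)$. Take $\beta=(0,b,4)$ with $1<b<3$. Then $p=1/b$, $q=0$ and $H(\beta)=\log b$. For $0<\varepsilon<\min(b-1,3-b)$,

$$
H(\beta_+)+H(\beta_-)=\log(b+\varepsilon)+\log(b-\varepsilon)=2H(\beta)+\log\Big(1-\frac{\varepsilon^2}{b^2}\Big).
$$

Thus (3) can hold with equality.

Here the interval to the right of $b$ has mass zero. The second derivative in equation (12) of Marella et al. (2015) has this mass in a denominator, so that calculation needs a separate treatment of empty intervals. The proof in Section 2.2 covers them as it stands.

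## 4 Conclusions and future work

Theorem 1 follows from adding two instances of Gibbs' inequality. The averages of $f$ over the shifted intervals are never computed, and strictness comes from the explicit factor $1-\varepsilon^2(p-q)^2$. The same inequality handles minimal local optima, as well as minimal optima shared by all the states of a discrete parent.

The argument uses the fact that the density is constant near the cut point being moved. A natural question is whether a version of (3) with an error term can locate optimal cut points for densities that are only close to a histogram.
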